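# How Much Regularization Does Risk Cost? An Exact Threshold for Risk-Sensitive Preference Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk-sensitive preference games replace the expected win rate in Nash learning from human feedback by a risk measure. Their theory so far rests on a monotonicity condition, which can require KL regularization that grows exponentially with the risk level and linearly with the number of responses. We find the exact requirement for entropic risk at level $\tau$. Every preference game has a unique equilibrium if and only if the KL weight satisfies

$$\beta\ \ge\ \beta_c(\tau):=\frac{\tanh^2(\tau/4)}{\tau}.$$

Throughout this region, fictitious self-play converges from every initialization, using one sampled opponent per round. Strictly above the threshold its rates do not depend on the number of responses: linear with exact updates, and $O(1/t)$ with sampled updates. The proofs replace monotonicity by a new $L^p$ inequality for reciprocal matrices, with exponent $p=1+\cosh(\tau/2)$. Finally, with weak regularization, computing a self-play equilibrium is PPAD-hard at every fixed nonzero level of entropic risk or CVaR, and for a broad class of other risk measures.

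## 1 Introduction

A language model can win most comparisons and still lose badly in a minority of them. An objective that records only the average cannot detect this.

Nash learning from human feedback (NLHF) [1] treats alignment as a constant-sum game whose payoff is the expected win rate. For every KL weight $\beta>0$, this game has one equilibrium, and a single policy can find it by playing against itself. Horwitz, Gonzales, Mazumdar and Ratliff [2] introduced *risk-sensitive preference games* (RSPGs), which score a response by a risk measure of its win rate against a random opponent. They report better tail performance, and prove convergence and stability when a risk-distortion eigenvalue satisfies $\bar\lambda_{\mathcal R}<\beta/2$. They expect these guarantees to fail past that boundary, and list the region beyond it first among their future directions.

That region matters. At the risk level $\tau=10$ used in their experiments, there are games with three responses for which the condition requires $\beta>14$. We ask how much regularization a risk-averse preference game actually needs. At $\tau=10$ the answer is about $0.0973$, however many responses there are.

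### 1.1 Contributions

- **The threshold is exact.** For entropic risk and $\beta\ge\beta_c(\tau)$, every RSPG has a unique equilibrium, and it is symmetric. For every smaller $\beta$, both conclusions can fail (Theorem 1). The threshold behaves like $\tau/16$ as $\tau\to0$, so it recovers the NLHF guarantee. Its maximum is about $0.146$.

- **Self-play converges all the way to the threshold.** Fictitious self-play converges globally for $\beta\ge\beta_c$ and has no bias floor. For $\beta>\beta_c$ its rates are dimension-free, and its linear rate has the best possible exponent for this method (Theorem 2). The equilibrium is Lipschitz in the preferences with constant $e/(\beta-\beta_c)$ (Theorem 3).

- **Any fixed amount of risk aversion makes the weakly regularized game hard.** Computing a self-play equilibrium is PPAD-hard for entropic risk, CVaR and non-neutral Lipschitz spectral measures (Theorem 4). For the expectation, it is a convex problem.

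The table shows the value of $\beta$ that each argument needs in order to cover all games with $n$ responses, $n$ odd. Appendix B.3 derives the first two rows.

| | $\tau=0.1$ | $\tau=1$ | $\tau=5$ | $\tau=10$ |
|---|---|---|---|---|
| Monotonicity [2], at least | $0.0125(n-1)$ | $0.127(n-1)$ | $1.02(n-1)$ | $7.32(n-1)$ |
| Birkhoff contraction [3] | $0.500$ | $0.462$ | $0.197$ | $0.100$ |
| **Exact threshold $\beta_c$** | $0.00625$ | $0.0600$ | $0.144$ | $0.0973$ |

### 1.2 Related Work

**Game-theoretic preference learning.** The model and the question come from [2]. Theorem 1 of that paper states that the equilibrium is unique and symmetric for every $\beta>0$, but its proof assumes uniqueness. Our Theorem 1 gives the exact range in which the statement holds for entropic risk. Ahmed et al. [4] study a different kind of robustness, to uncertainty in the preference matrix.

**Risk-averse games.** Mazumdar, Panaganti and Shi [5] introduced risk-averse quantal response equilibria and gave payoff-independent conditions for tractability. Zhang and Mazumdar [6] obtain uniqueness under $16\epsilon_1\epsilon_2\tau_1\tau_2>1$, where the $\epsilon_i$ are regularization weights. They apply risk to the mixed payoff and use other pairs of penalty and regularizer. These conditions cover general-sum games, and the regularization they need diverges as risk aversion vanishes. Birkhoff's theorem [3] also ignores the constant-sum structure. It is nearly sharp here for large $\tau$, but loses a factor of order $1/\tau$ for small $\tau$.

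**Fictitious play.** Our algorithm is the stochastic fictitious play of Fudenberg and Kreps [7], applied to risk-adjusted payoffs. Hofbauer and Sandholm [8] proved convergence in risk-neutral zero-sum games. Liang, Mohammadi and Zhang [9] study fictitious play with risk measures in two-action games.

**Complexity.** Hardness is known for players who are averse to their own randomization [10], and for risk-averse classes that contain general-sum games [11]. We start from a class that is tractable without risk. Our reduction passes through a network of strictly competitive games, a type shown to be hard by Cai and Daskalakis [12]. It also uses imitation games [13].

## 2 Risk-Sensitive Preference Game Preliminaries

Fix one prompt and responses $1,\dots,n$. Several prompts are handled by conditioning. A preference matrix is $P\in[0,1]^{n\times n}$ with $P+P^\top=\mathbf 1\mathbf 1^\top$, and we write $A_{ij}=P_{ij}-\frac12$. The reference policy $\pi_{\rm ref}$ has full support. Functions, products and quotients of vectors act coordinatewise.

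### 2.1 Risk-Sensitive Preference Games

We apply risk measures to gains. A *risk measure* $\mathcal R$ is a law-invariant, nondecreasing, concave functional of bounded random variables on an atomless space, with $\mathcal R[0]=0$ and $\mathcal R[X+t]=\mathcal R[X]+t$. Every such functional satisfies [14, §4.5]

$$\mathcal R[X]\le\mathcal R\big[\mathbb E[X\mid\mathcal G]\big]\le\mathbb E X\qquad\text{for every sub-}\sigma\text{-field }\mathcal G.\tag{1}$$

The two examples used in the experiments of [2] are entropic risk, $-\tau^{-1}\log\mathbb Ee^{-\tau X}$, and $\mathrm{CVaR}_\alpha$, the mean of the lowest $\alpha$-fraction of outcomes.

The risk-adjusted preference operator and the regularized best response are

$$(\mathcal P_{\mathcal R}\mu)_i=\mathcal R[P_{ij}\mid j\sim\mu],\qquad \mathrm{BR}(\mu)\propto\pi_{\rm ref}\exp(\mathcal P_{\mathcal R}\mu/\beta).$$

An *equilibrium* is a pair with $\pi_1=\mathrm{BR}(\pi_2)$ and $\pi_2=\mathrm{BR}(\pi_1)$. A *symmetric*, or *self-play*, equilibrium is a policy with $\pi=\mathrm{BR}(\pi)$.

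Until Section 4, the risk is entropic with $\tau>0$. Set

$$a=\frac\tau2,\qquad\gamma=\tau\beta,\qquad c=\cosh a,\qquad p=c+1,\qquad\kappa=\frac{c-1}{c+1}=\tanh^2\frac\tau4 .$$

Thus $\beta\ge\beta_c$ means $\gamma\ge\kappa$. With $M_{ij}=e^{-\tau A_{ij}}\in[e^{-a},e^a]$, we have

$$\mathrm{BR}(\mu)\propto\pi_{\rm ref}\,(M\mu)^{-1/\gamma}.\tag{2}$$

### 2.2 What remains of the constant-sum structure

The constant-sum identity becomes $M_{ij}M_{ji}=1$, so $M$ is a *reciprocal matrix*. In NLHF, the two players' cross terms cancel. Under risk they no longer cancel, but the next lemma bounds their sum by a product.

Write $z^{\langle s\rangle}=\operatorname{sgn}(z)|z|^s$. For $\sigma\in\mathbb R$, define

$$\phi_\sigma(z)=e^{\sigma\operatorname{sgn}z}\,z^{\langle c\rangle},\qquad\psi_\sigma(z)=e^{(\sigma/2)\operatorname{sgn}z}\,z^{\langle p/2\rangle}.$$

**Lemma 1 (Two-point inequality).** *For all $z,w,\sigma\in\mathbb R$ and $|k|\le a$,*

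$$e^{-k}\phi_\sigma(z)(w+\kappa z)+e^{k}\phi_{-\sigma}(w)(z+\kappa w)\ \ge\ 2(1+\kappa)\,\psi_\sigma(z)\,\psi_{-\sigma}(w).$$

The pairing of the powers $p-1$ and $p/2$ is familiar from the Stroock–Varopoulos inequality. Here the value of $p$ is dictated by the risk level.

For a policy $\pi$ of full support, define a stochastic matrix and a probability vector by

$$(Q_\pi)_{ij}=\frac{M_{ij}\pi_j}{(M\pi)_i},\qquad(d_\pi)_i=\frac{\pi_i(M\pi)_i}{\pi^\top M\pi}.$$

Let $\|z\|_{p,d}=(\sum_id_i|z_i|^p)^{1/p}$.

**Lemma 2 (Reciprocal matrices in $L^p$).** *For every positive vector $x$ and every $z\in\mathbb R^n$,*

$$\sum_{i,j}x_ix_jM_{ij}\,z_i^{\langle c\rangle}(z_j+\kappa z_i)\ge0.\tag{3}$$

*Consequently $\|(\gamma I+Q_\pi)z\|_{p,d_\pi}\ge(\gamma-\kappa)\|z\|_{p,d_\pi}$, and every eigenvalue of $Q_\pi$ has real part at least $-\kappa$.*

**Theorem 1 (Exact threshold).** *Fix $\tau,\beta>0$.*

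1. *If $\beta\ge\beta_c(\tau)$, then for every $n$, $P$ and $\pi_{\rm ref}$ the RSPG has exactly one equilibrium, and it is symmetric.*
2. *If $\beta<\beta_c(\tau)$, some game with four responses has at least three symmetric equilibria, and some game has an asymmetric equilibrium. Both games have a uniform reference policy.*

The lemmas are proved in Appendix A and the theorem in Appendix B.

## 3 Learning Beyond the Monotone Regime

For $\beta\ge\beta_c$, write $\pi^\star$ for the equilibrium policy.

### 3.1 Iteration Complexity of Fictitious Self-Play

The learner responds to a pool $\mu_t$ of its own past outputs.

> **Algorithm 1: Fictitious self-play**
>
> **Input:** any policy $\mu_0$ and step sizes $\eta_t\in(0,1]$. For $t=0,1,\dots$:
>
> 1. Set $\pi_t=\mathrm{BR}(\mu_t)$.
> 2. Let $\hat\pi_t=\pi_t$ (*exact*), or let $\hat\pi_t$ be the point mass at one draw $y_t\sim\pi_t$ (*sampled*).
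> 3. Set $\mu_{t+1}=(1-\eta_t)\mu_t+\eta_t\hat\pi_t$.

By (2), only the vector $M\mu_t$ has to be stored. The sampled version uses the oracle of [2] with batch size one. It averages across rounds before taking a logarithm, so it needs no bias correction.

**Theorem 2 (Global last-iterate convergence).** *Let $\beta\ge\beta_c(\tau)$ and $\delta=1-\beta_c/\beta$.*

1. ***Down to the threshold.** If $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$, then $\pi_t\to\pi^\star$ almost surely in both versions.*
2. ***Exact updates.** If $0<\delta'<\delta$, there are $C,\bar\eta>0$, depending only on $(\tau,\beta,\delta')$, such that every constant step $\eta\le\bar\eta$ gives*
$$\mathrm{KL}(\pi^\star\|\pi_t)\le Ce^{-2\delta'\eta t}.$$
*This fails for every $\delta'>\delta$.*
3. ***Sampled updates.** If $\delta>0$, there are $C,k$, depending only on $(\tau,\beta)$, such that $\eta_t=k/(t+k)$ gives*
$$\mathbb E\,\mathrm{KL}(\pi^\star\|\pi_t)\le C/(t+1).$$

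The constants do not depend on $n$, $P$, $\pi_{\rm ref}$ or $\mu_0$. We have not optimized their dependence on $(\tau,\beta)$, and they can be large. Appendix C gives the proof.

### 3.2 Stability

**Theorem 3 (Dimension-free stability).** *If $\beta>\beta_c(\tau)$, then for any two preference matrices and a common reference policy,*

$$\|\pi^\star(P)-\pi^\star(P')\|_1\le\frac{e}{\beta-\beta_c(\tau)}\,\max_{i,j}|P_{ij}-P'_{ij}|.$$

Any entrywise error bound for a learned preference model therefore transfers to the policy. No factor depends on $n$ or grows exponentially in $\tau$. Appendix D gives the proof.

## 4 General Risk Measures & Hardness

The need for regularization is not special to entropic risk. We use one property of a risk measure: its response to rare departures from a tie.

**Assumption 1 (Curved local utility).** There are $C_0>0$ and a concave, nondecreasing, Lipschitz function $g:[-1,1]\to\mathbb R$ with $g(0)=0$ such that

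$$|\mathcal R[X]-\mathbb Eg(X)|\le C_0\Pr(X\ne0)^2\tag{4}$$

for all finitely supported $X\in[-1,1]$. The function $g$ is $C^2$ near $\pm\frac14$, and $g'(-\frac14)>g'(\frac14)$. The ratio $\omega=g'(\frac14)/g'(-\frac14)\in[0,1)$ is polynomial-time computable.

Subject to that last computability condition, the following all qualify (Appendix E.1):

- entropic risk with $\tau>0$;
- $\mathrm{CVaR}_\alpha$ with $0<\alpha<1$;
- spectral measures with a nonconstant Lipschitz spectrum;
- any mixture of the mean with a positive weight on one of these.

**Theorem 4 (Hardness).** *Fix a risk measure satisfying Assumption 1. There is a constant $L$ for which the following problem is PPAD-hard. Given an $N\times N$ preference matrix, with uniform $\pi_{\rm ref}$ and $\beta=N^{-L}$, find a policy with $\mathrm{KL}(\pi\|\mathrm{BR}(\pi))\le1$.*

**Proposition 1 (Uniqueness for other risk measures).**

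1. *For every risk measure, a symmetric equilibrium exists. If $\beta\ge1$, it is the only equilibrium.*
2. *Under Assumption 1, some game has several symmetric equilibria for all sufficiently small $\beta$.*
3. *For $\mathrm{CVaR}_\alpha$ and $0<\beta<1-2\alpha$, some game has an asymmetric equilibrium.*

The choice of risk measure therefore matters. As CVaR moves into the tail, the regularization needed for uniqueness tends to $1$. As entropic risk moves into the tail, it tends to $0$. Appendices E and F give the proofs.

## 5 Conclusion

For entropic preference games, the worst-case boundary for uniqueness and symmetry is $\tau\beta=\tanh^2(\tau/4)$. Self-play converges globally up to that boundary, including in games far outside the monotone regime. With inverse-polynomial regularization, the problem is PPAD-hard.

Two questions remain open. One is the exact threshold for CVaR. The other concerns the flow behind the gradient methods of [2], namely $\dot\theta=-\beta(\theta-\log\pi_{\rm ref})+\mathcal P_{\mathcal R}\,\mathrm{softmax}(\theta)$. Modulo constants, its Jacobian is $-(\beta I+Q_\pi/\tau)$. Lemma 2 therefore shows that it converges locally for $\beta>\beta_c$. We do not know whether it converges globally in that whole range.

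## A The Reciprocal Matrix Inequality

We use the identities $\kappa(c+1)=c-1$ and $(1-\kappa)c=1+\kappa$.

**Proof of Lemma 1.** If $zw=0$, the left side is nonnegative and the right side is zero.

*Equal signs.* Both terms on the left are positive, and the factors involving $\sigma$ cancel in their product. That product is

$$|zw|^c\big((1+\kappa^2)zw+\kappa(z^2+w^2)\big)\ge(1+\kappa)^2|zw|^p .$$

The arithmetic–geometric mean inequality gives the claim.

*Opposite signs.* All three terms contain the same factor $e^{\sigma\operatorname{sgn}z}$, which we cancel. By homogeneity we may take $|z|=e^{-s}$ and $|w|=e^s$. The claim becomes

$$f(s):=\kappa\cosh\big(k+(c+1)s\big)-\cosh\big(k+(c-1)s\big)\ge-(1+\kappa).$$

The derivative

$$f'(s)=(c-1)\big[\sinh(k+(c+1)s)-\sinh(k+(c-1)s)\big]$$

has the sign of $s$. Hence $f(s)\ge f(0)=-(1-\kappa)\cosh k\ge-(1-\kappa)c=-(1+\kappa)$. ∎

**Proof of Lemma 2.** Average the $(i,j)$ and $(j,i)$ terms in (3), and apply Lemma 1 with $\sigma=0$ and $k=\tau A_{ij}$. The sum is at least $(1+\kappa)\big(\sum_ix_iz_i^{\langle p/2\rangle}\big)^2\ge0$.

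Taking $x=\pi$ gives

$$\sum_i(d_\pi)_i\,z_i^{\langle p-1\rangle}\big((\gamma I+Q_\pi)z\big)_i\ge(\gamma-\kappa)\|z\|_{p,d_\pi}^p .$$

Hölder's inequality gives the norm bound. The case $\gamma=\kappa$ shows that $\|z\|_{p,d_\pi}$ is nonincreasing along $\dot z=-(\kappa I+Q_\pi)z$. All solutions of this system are thus bounded, which gives the eigenvalue bound. ∎

## B The Exact Threshold

Since $\tanh$ is strictly concave on $[0,\infty)$ and $0<\kappa<1$,

$$\tanh(\gamma t)>\kappa\tanh t\qquad(t>0,\ \gamma\ge\kappa).\tag{5}$$

### B.1 Uniqueness

Brouwer's theorem applied to (2) gives a symmetric equilibrium. It remains to show that any two equilibria $(x,y)$ and $(x',y')$ coincide.

Put $u=\log(x'/x)$ and $v=\log(y'/y)$. By (2), the vectors

$$\gamma u+\log(Q_ye^v)\qquad\text{and}\qquad\gamma v+\log(Q_xe^u)\tag{6}$$

are constant. If one of $u,v$ is constant, so is the other, and the equilibria coincide. Assume that neither is constant.

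**Step 1: the case $\gamma\ge1$.** Write $\operatorname{osc}=\max-\min$. The matrices $Q_x,Q_y$ are stochastic with positive entries. So (6) gives $\gamma\operatorname{osc}u<\operatorname{osc}v$ and $\gamma\operatorname{osc}v<\operatorname{osc}u$, a contradiction. From now on, $\kappa\le\gamma<1$.

**Step 2: normalization.** Adding constants $s_1,s_2$ to $u,v$ adds $\gamma s_1+s_2$ and $s_1+\gamma s_2$ to the vectors in (6). Since $\gamma\ne1$, we can arrange that

$$Q_ye^v=e^{-\gamma u},\qquad Q_xe^u=e^{-\gamma v}.\tag{7}$$

Now $u$ takes both signs. Indeed, suppose that it does not. Since $u\neq0$, the second equation forces every coordinate of $v$ to have the opposite strict sign. The first then forces every coordinate of $u$ to be nonzero. Thus (7) gives $\gamma\min|v|\ge\min|u|>0$ and $\gamma\min|u|\ge\min|v|$, contradicting $\gamma<1$.

**Step 3: a change of variables.** Put

$$z=\tanh(u/2),\qquad w=\tanh(v/2),\qquad\bar x=x(1+e^u),\qquad\bar y=y(1+e^v).$$

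Since $\bar yw=y(e^v-1)$, equation (7) gives

$$\frac{\sum_jM_{ij}\bar y_jw_j}{\sum_jM_{ij}\bar y_j}=\frac{e^{-\gamma u_i}-1}{e^{-\gamma u_i}+1}=-\tanh(\gamma u_i/2).$$

By (5), the sum $\sum_jM_{ij}\bar y_j(w_j+\kappa z_i)$ has sign strictly opposite to $z_i$ whenever $z_i\ne0$. In the same way, $\sum_iM_{ji}\bar x_i(z_i+\kappa w_j)$ has sign opposite to $w_j$. Hence, for every $\sigma$,

$$\sum_{i,j}\bar x_i\bar y_j\Big[M_{ij}\phi_\sigma(z_i)(w_j+\kappa z_i)+M_{ji}\phi_{-\sigma}(w_j)(z_i+\kappa w_j)\Big]<0.$$

**Step 4: choosing $\sigma$.** By Lemma 1, the left side is at least

$$2(1+\kappa)\Big(\sum_i\bar x_i\psi_\sigma(z_i)\Big)\Big(\sum_j\bar y_j\psi_{-\sigma}(w_j)\Big).$$

By Step 2, the first sum has the form $e^{\sigma/2}S_+-e^{-\sigma/2}S_-$ with $S_\pm>0$. It vanishes at $\sigma=\log(S_-/S_+)$. This contradiction proves part 1 of Theorem 1. ∎

### B.2 Sharpness

Let $\gamma<\kappa$. For $b>1$, define

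$$G_b(\ell)=\frac1\gamma\log\frac{be^\ell+1}{e^\ell+b}.$$

This function is odd and bounded, and $G_b'(0)=\frac{b-1}{\gamma(b+1)}$. It has a positive fixed point whenever that slope exceeds one.

**Several symmetric equilibria.** In the *four-cycle game*, the responses are $\mathbb Z_4$. Response $i$ beats $i+1$ with probability one and ties with $i+2$. Consider policies that are uniform within each parity class, with mass $q$ on the odd class, and let $\ell=\log\frac q{1-q}$.

Then $M\mu$ equals $q+c(1-q)$ on odd responses and $cq+1-q$ on even ones. So $\mathrm{BR}$ preserves this family and acts by $\ell\mapsto G_c(\ell)$. Since $G_c'(0)=\kappa/\gamma>1$, there are fixed points $0$ and $\pm\ell$ with $\ell>0$.

**An asymmetric equilibrium.** A *regular tournament* has $2k+1$ responses, each of which surely beats $k$ others and surely loses to the remaining $k$. Take two such tournaments, with ties between them.

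On policies that are uniform within each tournament, $\mathrm{BR}$ acts by $\ell\mapsto-G_b(\ell)$, where $b=\frac{1+2kc}{2k+1}$. As $k\to\infty$ we have $b\to c$. For large $k$, therefore, $G_b$ has a fixed point $\ell>0$, and $(\ell,-\ell)$ is an asymmetric equilibrium. This proves part 2. ∎

### B.3 Comparison with earlier conditions

In [2], $\bar\lambda_{\mathcal R}$ is the supremum of $\xi^\top J(\mu)\xi$ over policies $\mu$ and unit vectors $\xi\perp\mathbf 1$. For entropic risk, $J(\mu)_{ij}=-M_{ij}/(\tau(M\mu)_i)$.

Take two groups of $k$ responses and one extra response, so that $n=2k+1$. The first group surely beats the second, and all other comparisons are ties. Let $\mu$ be the point mass at the extra response. Let $\xi=\pm(2k)^{-1/2}$ on the two groups and $0$ on the extra response. Then $\xi^\top J\xi=k(c-1)/\tau$. The condition $\bar\lambda_{\mathcal R}<\beta/2$ thus requires $\beta>(n-1)(c-1)/\tau$.

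By Birkhoff's theorem, a matrix with entries in $[e^{-a},e^a]$ contracts the metric $\operatorname{osc}\log(\mu'/\mu)$ by the factor $\tanh a$. By (2), this gives uniqueness for $\beta>\tanh(\tau/2)/\tau$.

## C Convergence of Fictitious Self-Play

Write $Q=Q_{\pi^\star}$, $d=d_{\pi^\star}$, $s^\star=M\pi^\star$ and $\|\cdot\|=\|\cdot\|_{p,d}$. Note that

$$\pi^\star_i\le e^{2a}d_i,\qquad Q_{ij}\le e^{4a}d_j.\tag{8}$$

The positive constants $C,\nu$, and those implicit in $\asymp$, depend only on $(\tau,\beta)$. They may change from line to line.

**Step 1: scalar functions.** For $w>0$, put $r=w^{-1/\gamma}$ and $z=\frac{r-1}{r+1}$. Define

$$\varphi(w)=\frac{1+\kappa z}{1-z}\,z^{\langle c\rangle},\qquad m(w)=\frac{1-\kappa z}{1+\kappa z},$$

$$\Phi(w)=\int_w^1\varphi(v)\,dv,\qquad H(w)=\varphi(w)\big(m(w)-w\big).$$

The function $\Phi$ decreases strictly to $0$ on $(0,1]$ and increases strictly on $[1,\infty)$.

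With $t=\frac12\log r$, we have $z=\tanh t$ and $w=\frac{1-\tanh\gamma t}{1+\tanh\gamma t}$. So (5) gives $H(w)>0$ for $w\ne1$.

As $w\to1$, we have $z\sim(1-w)/(2\gamma)$ and $m(w)-w=(\delta+o(1))(1-w)$. Hence

$$\Phi(w)\sim\frac{|w-1|^p}{p(2\gamma)^c},\qquad\frac{H(w)}{\Phi(w)}\to p\delta.\tag{9}$$

Since $c>1$, the function $\Phi$ is $C^2$. On any compact subinterval of $(0,\infty)$ determined by $(\tau,\beta)$, it follows that

$$\Phi(w)\asymp|w-1|^p,\qquad|\Phi''(w)|\le C|w-1|^{p-2},\qquad H\ge\nu\Phi\ \text{ if }\delta>0.\tag{10}$$

**Step 2: a global drift inequality.** Let $w$ be any positive vector, with $r$ and $z$ defined coordinatewise. Then

$$r_j-m(w_i)=\frac{2(z_j+\kappa z_i)}{(1-z_j)(1+\kappa z_i)}.$$

Also, $d_iQ_{ij}$ is proportional to $\pi^\star_i\pi^\star_jM_{ij}$. Therefore $\sum_id_i\varphi(w_i)\big((Qr)_i-m(w_i)\big)$ is a positive multiple of the sum in (3) with $x=\pi^\star/(1-z)$, and so is nonnegative. Since $\Phi'=-\varphi$,

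$$\sum_id_i\Phi'(w_i)\big((Qr)_i-w_i\big)\le-\sum_id_iH(w_i).\tag{11}$$

**Step 3: the Lyapunov function.** Define

$$W(\mu)=\min_{\lambda>0}\sum_id_i\,\Phi\Big(\frac{(M\mu)_i}{\lambda s^\star_i}\Big).$$

Let $\lambda$ be the least minimizer. By the shape of $\Phi$, it lies between the smallest and largest of the ratios $(M\mu)_i/s_i^\star\in[e^{-2a},e^{2a}]$. Put

$$w=\frac{M\mu}{\lambda s^\star},\qquad r=w^{-1/\gamma},\qquad Z=\sum_i\pi^\star_ir_i .$$

All of $\lambda,w_i,r_i,Z$ are $\asymp1$, and $W\asymp\|w-\mathbf 1\|^p$. By (2), $\pi:=\mathrm{BR}(\mu)=\pi^\star r/Z$. Using $\log Z\le Z-1$, (8) and $p\ge2$, we get

$$\mathrm{KL}(\pi^\star\|\pi)\le\sum_i\pi_i^\star(r_i-1-\log r_i)\le CW^{2/p}.\tag{12}$$

**Step 4: one iteration.** Let $\mu^+=(1-\eta)\mu+\eta\hat\pi$. Define

$$\lambda^+=(1-\eta)\lambda+\frac\eta Z,\qquad h=\frac\eta{Z\lambda^+},\qquad\zeta=\frac{ZM\hat\pi}{s^\star}-w.$$

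Then $M\mu^+/(\lambda^+s^\star)=w+h\zeta$, and the coordinates of this vector are $\asymp1$. The scalar $h\asymp\eta$ is determined by $\mu$ and $\eta$. In both versions of the algorithm, $\|\zeta\|\le C$ and $\mathbb E[\zeta\mid\mu]=Qr-w$.

Taylor's theorem and (10) give

$$\Phi(w_i+h\zeta_i)\le\Phi(w_i)+h\Phi'(w_i)\zeta_i+C\big(h^2|w_i-1|^{p-2}\zeta_i^2+h^p|\zeta_i|^p\big).$$

Use $\lambda^+$ as a candidate in the definition of $W(\mu^+)$. By (11) and Hölder's inequality,

$$\mathbb E[W(\mu^+)\mid\mu]\le W-h\sum_id_iH(w_i)+C\,\mathbb E\big[\eta^2W^{1-2/p}\|\zeta\|^2+\eta^p\|\zeta\|^p\,\big|\,\mu\big].\tag{13}$$

Write $W_t=W(\mu_t)$.

**Step 5: proof of part 1.** The last term of (13) is at most $C\eta^2$, which is summable along the iteration. By the almost-supermartingale convergence theorem [15], almost surely $W_t$ converges and $\sum_t\eta_t\sum_id_iH(w_{t,i})<\infty$.

Since $\sum\eta_t=\infty$ and $H$ vanishes only at $1$, some subsequence satisfies $w_t\to\mathbf 1$. Thus $W_t\to0$, and (12) gives $\pi_t\to\pi^\star$.

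**Step 6: proof of part 2.** With exact updates, $\zeta=Q(r-\mathbf 1)-(w-\mathbf 1)$. By (8), $\|\zeta\|\le C\|w-\mathbf 1\|$. So (13) becomes

$$W_{t+1}\le(1+C\eta^2)W_t-h\sum_id_iH(w_{t,i}).\tag{14}$$

For small $\eta$, (10) now gives $W_t\le Ce^{-\nu\eta t}$. By (12) and Pinsker's inequality, $\|\pi_t-\pi^\star\|_1\le Ce^{-\nu\eta t}$.

The pool $\mu_t$ is an exponential moving average of these policies. Hence $\|\mu_t-\pi^\star\|_1\to0$ as $\eta t\to\infty$, uniformly over games, initializations and small $\eta$. It follows that $(M\mu_t)_i/s_i^\star$, $\lambda$, $w_{t,i}$, $Z$ and $h/\eta$ all tend to $1$, also uniformly in $i$.

By (9), there is $T=T(\tau,\beta,\delta')$ such that

$$h\sum_id_iH(w_{t,i})\ge p\,\frac{\delta+\delta'}2\,\eta W_t\qquad\text{whenever }\eta t\ge T.$$

For small enough $\eta$, (14) then gives $W_{t+1}\le(1-p\delta'\eta)W_t$. The stated rate follows from (12).

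For optimality, use the four-cycle game of Appendix B.2. The update of the pool's mass $q$ has derivative $1-\eta+\eta\kappa/\gamma=1-\delta\eta$ at $q=\frac12$. From a nearby start $q\ne\frac12$, we get $\mathrm{KL}(\pi^\star\|\pi_t)^{1/t}\to(1-\delta\eta)^2$. For $\delta'>\delta$ and small $\eta$, this exceeds $e^{-2\delta'\eta}$.

**Step 7: proof of part 3.** Young's inequality gives $\eta W^{1-2/p}\le\varepsilon W+C_\varepsilon\eta^{p/2}$ for any $\varepsilon>0$. Also $\eta^p\le\eta^{1+p/2}$. By (10) and (13), there are fixed constants $\nu\in(0,1]$ and $C$ with

$$\mathbb EW_{t+1}\le(1-\nu\eta_t)\,\mathbb EW_t+C\eta_t^{1+p/2}.$$

Take $k=p/\nu$. Then $\eta_{t+1}/\eta_t\ge1-\eta_t/k$, so $\eta_{t+1}^{p/2}\ge(1-\nu\eta_t/2)\,\eta_t^{p/2}$. Induction gives

$$\mathbb EW_t\le\max\{W_0,\,2C/\nu\}\,\eta_t^{p/2}.$$

Since $W_0$ is bounded in terms of $(\tau,\beta)$, Jensen's inequality and (12) finish the proof of Theorem 2. ∎

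## D Stability

Let $\varepsilon=\max|P_{ij}-P'_{ij}|$, and let $M_t$ correspond to $(1-t)P+tP'$. Consider the equation

$$\gamma(\theta-\log\pi_{\rm ref})+\log(M_te^\theta)=0.$$

Adding $s\mathbf 1$ to $\theta$ adds $(1+\gamma)s\mathbf 1$ to the left side. By Theorem 1, there is therefore exactly one solution $\theta_t$, and $\pi_t\propto e^{\theta_t}$ is the equilibrium.

The Jacobian in $\theta$ is $\gamma I+Q_{\pi_t}$, which is invertible by Lemma 2. By the implicit function theorem, $\theta_t$ is $C^1$ and

$$\big((\gamma I+Q_{\pi_t})\dot\theta_t\big)_i=\tau\sum_j(Q_{\pi_t})_{ij}(P'_{ij}-P_{ij}).$$

Lemma 2 gives $\|\dot\theta_t\|_{p,d_{\pi_t}}\le\tau\varepsilon/(\gamma-\kappa)=\varepsilon/(\beta-\beta_c)$.

We have $\pi_t\le e^{2a}d_{\pi_t}$ and $p\ge2+a^2/2\ge2a$. Hence

$$\|\dot\pi_t\|_1=\mathbb E_{\pi_t}\big|\dot\theta_t-\mathbb E_{\pi_t}\dot\theta_t\big|\le\|\dot\theta_t\|_{2,\pi_t}\le e^{2a/p}\|\dot\theta_t\|_{p,d_{\pi_t}}\le\frac{e\,\varepsilon}{\beta-\beta_c}.$$

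Integrating over $[0,1]$ proves Theorem 3. ∎

## E Hardness

### E.1 Examples satisfying Assumption 1

Let $q=\Pr(X\ne0)$.

For entropic risk, take $g(t)=(1-e^{-\tau t})/\tau$. Then $\mathcal R[X]=-\tau^{-1}\log(1-\tau\mathbb Eg(X))$ and $\mathbb Eg(X)=O(q)$, which gives (4).

For $\mathrm{CVaR}_\alpha$, take $g(t)=\min(t,0)/\alpha$. The error in (4) is zero for $q\le\min(\alpha,1-\alpha)$ and bounded otherwise.

A spectral measure is $\int_0^1F_X^{-1}(u)s(u)\,du$ for a nonincreasing density $s$. Take $g(t)=s(0)\min(t,0)+s(1)\max(t,0)$. The quantile function is negative only on $(0,q]$ and positive only on $[1-q,1)$. So Lipschitz continuity of $s$ gives (4).

Mixing with the mean replaces $g$ by the same mixture of $g$ and the identity.

### E.2 Proof of Theorem 4

Finding an inverse-polynomially approximate Nash equilibrium of a bimatrix game $(R_1,R_2)$ is PPAD-hard [16]. Apply the standard symmetrization: rescale the payoffs to $[\frac12,1]$ and form $G=\begin{pmatrix}0&R_1\\R_2^\top&0\end{pmatrix}$. This gives a constant $L_0$ for which the following is PPAD-hard. Given $G\in[0,1]^{n\times n}$, find a distribution $x$ with

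$$\max_i(Gx)_i-x^\top Gx\le n^{-L_0}.\tag{15}$$

We may assume that $n$ is large. All $O(\cdot)$ constants below depend only on $\mathcal R$. Call $x$ an *$\varepsilon$-best response* to a vector $u$ if $\langle x,u\rangle\ge\max_iu_i-\varepsilon$.

Put $g_-=-g(-\frac14)$ and $g_+=g(\frac14)$. Since $g$ is nondecreasing, concave and not affine on $[-\frac14,\frac14]$, we have $g_->g_+\ge0$. Applying (4) to $\min(X-t,0)$ gives

$$\mathcal R[X]\ge t-O(\Pr(X<t))\qquad(|X|,|t|\le\tfrac12).\tag{16}$$

**The preference game.** Let $\varepsilon=n^{-2L_0-4}$, with $L_0$ an integer, and $b=\varepsilon^2$. The responses are a special response $0$ and three groups $S_1,S_2,S_3$, indexed modulo $3$. Each group has $n$ or $2n$ elements. Step 3 specifies matrices $B^k\in[-1,1]^{S_k\times S_{k+1}}$.

Define a skew-symmetric matrix $A$ that is zero within each group and satisfies

$$A_{i0}=b\quad(i\ne0),\qquad A_{ij}=-\tfrac14+\varepsilon B^k_{ij}\quad(i\in S_k,\ j\in S_{k+1}).$$

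The groups thus play rock–paper–scissors, and response $0$ is a nearly riskless alternative.

Suppose that $\mathrm{KL}(\pi\|\mathrm{BR}(\pi))\le1$. Put $U_i=\mathcal R[A_{ij}\mid j\sim\pi]$ and $V=\max_iU_i$. Since the reference is uniform, $\beta\,\mathrm{KL}(\pi\|\mathrm{BR}(\pi))\ge V-\beta\log N-\langle\pi,U\rangle$. For a large enough constant $L$, therefore,

$$\sum_i\pi_i(V-U_i)\le\beta(1+\log N)\le b^4.\tag{17}$$

Let $m_k=\pi(S_k)$. Let $x^k$ be $\pi$ conditioned on $S_k$, chosen arbitrarily if $m_k=0$.

**Step 1: each group has mass $O(b)$.** This step uses only $|B^k_{ij}|\le1$, so we may assume that $m_2$ is the largest of the three masses.

For $j\sim\pi$, let $Y$ equal $-\frac14+\varepsilon$ on $S_2$, $\frac14+\varepsilon$ on $S_3$, and zero elsewhere. Then $\mathbb EY\le2\varepsilon m_2$. Let $E$ be an independent event of probability $\vartheta=\min\{1,(g_--g_+)/(8C_0)\}$. Replacing $Y$ by its mean outside $E$ is a conditional expectation. So (1) and (4) give

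$$\begin{aligned}\mathcal R[Y]&\le\mathcal R[Y1_E]+2\varepsilon m_2\\&\le-\vartheta(g_--g_+)m_2+4C_0\vartheta^2m_2^2+O(\varepsilon m_2)\ \le\ -\nu m_2\end{aligned}$$

for a constant $\nu\in(0,1]$. For $i\in S_1$ we have $A_{ij}\le Y+b$, and so $U_i\le b-\nu m_2$.

Suppose that $m_2>3b/\nu$. We show in turn that $S_1$, response $0$ and $S_3$ have negligible mass.

- We have $V\ge U_0\ge-b$, so $V-U_i\ge b$ on $S_1$. By (17), $m_1\le b^3$.
- Rows in $S_3$ are nonnegative outside $S_1$, so (16) gives $V\ge-O(b^3)$. By (1), $U_0\le-bm_2\le-3b^2$. Hence (17) gives $\pi_0\le b^2$.
- By (1), $U_i\le-m_3/8+O(b^3)$ on $S_2$. Since now $m_2\ge\frac13$, (17) gives $m_3=O(b^3)$.

Thus $m_2=1-O(b^2)$. By (16), $U_i\ge\frac18$ on $S_3$, whereas $U_i\le O(b^3)$ on $S_2$. This contradicts (17). Hence every $m_k=O(b)$.

**Step 2: reduction to a three-player game.** For $i\in S_k$, the variable $A_{ij}-b$ is nonzero with probability $O(b)$. Apply (4), and expand $g$ at $\pm\frac14$ using $\varepsilon^2=b$:

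$$\begin{aligned}U_i={}&b-g_-m_{k+1}+g_+m_{k-1}\\&+\varepsilon g'(-\tfrac14)\big[m_{k+1}B^kx^{k+1}-\omega\,m_{k-1}(B^{k-1})^\top x^{k-1}\big]_i+O(b^2).\end{aligned}\tag{18}$$

Also by (4), $U_0=O(b^2)$. Since $\pi_0\ge\frac12$, (17) gives $V=O(b^2)$.

The inequality $U_i\le V$ in (18) now forces $m_{k+1}\ge b/(2g_-)$ for every $k$. By (17), the $x^k$-average of $V-U_i$ is therefore $O(b^3)$. Averaging (18) gives

$$g_-m_{k+1}-g_+m_{k-1}=b+O(\varepsilon b)\qquad(k=1,2,3).$$

Since $g_->g_+\ge0$, this linear system is invertible, and $m_k=(1+O(\varepsilon))\,b/(g_--g_+)$.

Substitute these values in the bracket of (18). The first line of (18) is constant on $S_k$. After dividing by $\varepsilon b$, we conclude that each $x^k$ is an $O(\varepsilon)$-best response to

$$u^k=B^kx^{k+1}-\omega(B^{k-1})^\top x^{k-1}.$$

This conclusion persists if the entries of $B^k$ are rounded to within $\varepsilon$ when $A$ is built. So the construction takes polynomial time.

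**Step 3: encoding $G$.** There are two cases.

*The case $\omega=0$.* Take $B^1=G$ and $B^2=B^3=I$. Then $u^1=Gx^2$, $u^2=x^3$ and $u^3=x^1$.

Let $T=\{i:(Gx^2)_i<\max_j(Gx^2)_j-\sqrt\varepsilon\}$. Then $x^1(T)=O(\sqrt\varepsilon)\le\frac1{2n}$. Some coordinate of $x^1$ is at least $\frac1n$, so player 3 loses at least $\frac1{2n}$ on each element of $T$. Hence $x^3(T)=O(n\varepsilon)\le\frac1{2n}$.

The same argument gives $x^2(T)=O(n\varepsilon)$. So $x^2$ is an $O(\sqrt\varepsilon+n\varepsilon)$-best response to $Gx^2$, and it satisfies (15).

*The case $0<\omega<1$.* Let $D$ be the $2n\times n$ matrix obtained by stacking $I$ and $-I$. Take

$$B^1=\frac{\omega^2}{4n}(G+\omega^3G^\top),\qquad B^2=D^\top,\qquad B^3=\omega D.$$

With $f=D^\top x^3$ and $\Delta=x^1-x^2$, the payoff vectors are

$$u^1=B^1x^2-\omega^2f,\qquad u^2=f-\omega(B^1)^\top x^1,\qquad u^3=\omega D\Delta.$$

Player 3's condition gives $\langle f,\Delta\rangle\ge\|\Delta\|_\infty-O(\varepsilon)$.

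Player 1 could deviate to $x^2$, so $\langle\Delta,u^1\rangle\ge-O(\varepsilon)$. The entries of $B^1$ lie in $[0,\omega^2/(2n)]$, so this gives $\langle f,\Delta\rangle\le\frac12\|\Delta\|_\infty+O(\varepsilon)$.

Hence $\|\Delta\|_\infty=O(\varepsilon)$. It follows that $x^1$ is an $O(n\varepsilon)$-best response to $u^2$ as well as to $u^1$. It is then an $O(n\varepsilon)$-best response to

$$u^1+\omega^2u^2=\big(B^1-\omega^3(B^1)^\top\big)x^1+O(\varepsilon)=\frac{\omega^2(1-\omega^6)}{4n}\,Gx^1+O(\varepsilon).$$

So $x^1$ is an $O(n^2\varepsilon)$-best response to $Gx^1$, and it satisfies (15). ∎

For the expectation, $\omega=1$ and the factor $1-\omega^6$ vanishes, consistent with the tractability of NLHF.

## F Uniqueness for General Risk Measures

We prove the three parts of Proposition 1.

**Part 1.** Let $\mu\ne\mu'$ have full support, and put $u=\log(\mu'/\mu)$. Then $\mu'\ge(1-\varepsilon)\mu$ with $\varepsilon=1-e^{\min u}<-\min u$.

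Fix a row of $P$, and let $X,X'$ be its values under $\mu,\mu'$. We can couple them so that $X'=X$ outside an event of probability $\varepsilon$ that is independent of $X$. Then $\mathbb E[X'\mid X]\le X+\varepsilon$. By (1), $\mathcal R[X']-\mathcal R[X]<-\min u$. Exchanging $\mu$ and $\mu'$ gives $\mathcal R[X]-\mathcal R[X']<\max u$. Therefore

$$\beta\operatorname{osc}\log\frac{\mathrm{BR}(\mu')}{\mathrm{BR}(\mu)}<\operatorname{osc}\log\frac{\mu'}\mu .$$

In particular, $\mathrm{BR}$ is a continuous self-map of the compact convex set of policies with $\mu\ge e^{-1/\beta}\pi_{\rm ref}$. So it has a fixed point. For $\beta\ge1$, the same inequality shows that $\mathrm{BR}\circ\mathrm{BR}$ has at most one fixed point.

**Part 2.** Let $f(q)$ be the value under $\mathcal R$ of a variable that equals $\pm\frac12$ with probability $q/2$ each, and $0$ otherwise. By (1), $f$ is nonincreasing. Since $g(\frac12)+g(-\frac12)<0$, (4) shows that $f(q)<0$ for small $q>0$, and that $f(q)\to0$ as $q\to0$. Hence $f(1-q)>f(q)$ for some $q\in(\frac12,1)$.

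In the four-cycle game, $\mathrm{BR}$ acts by $\ell\mapsto(f(1-q)-f(q))/\beta$. This map is odd, bounded and continuous. For small $\beta$, it exceeds $\ell$ at some $\ell>0$. It therefore has at least three fixed points.

**Part 3.** Choose $q_0\in(0,2\alpha)$ with $q_0(1-q_0)>2\alpha\beta$, which is possible because $\beta<1-2\alpha$. Take two regular tournaments $S,T$ of size $2k+1$, and let $S$ surely beat $T$. Choose $k$ so large that $\frac k{2k+1}\ge\alpha$ and $q_0\frac{k+1}{2k+1}<\alpha$.

Consider policies that are uniform within each tournament, with mass $q$ on $S$. Rows in $T$ have CVaR zero. The CVaR of rows in $S$ is nonincreasing in $q$, and equals $1-q/(2\alpha)$ near $q_0$.

Choose the reference policy in this family so that $q_0$ is a fixed point. Then $\mathrm{BR}$ acts on $\ell=\log\frac q{1-q}$ by a bounded, continuous, nonincreasing map $\Gamma$. Its slope at its unique fixed point is $-q_0(1-q_0)/(2\alpha\beta)<-1$.

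The bounded map $\Gamma\circ\Gamma$ has slope greater than one there, so it has another fixed point $\ell$. The pair $(\ell,\Gamma(\ell))$ is an asymmetric equilibrium. ∎
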